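# Localized Policies Are Exponentially Near-Optimal at Every Regularization Level in Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a graph who jointly maximize an entropy-regularized discounted reward. Zhang, Qu, Xu, Lin, Chen and Wierman proved that policies reading only a $\kappa$-hop neighborhood have an optimality gap polynomially small in $\kappa$, provided that interactions are weak, the entropy weight $\tau$ is large, and the discount factor is below $0.8$. We remove all three conditions and show that the gap is exponentially small. The bound holds for every graph and every local transition kernel, and it does not depend on the numbers of agents, states or actions. For a fixed discount factor and reward range, a matching lower bound shows that the worst-case exponential rate is $\Theta(\min\{1,\tau\})$. We also give a localized form of policy iteration that learns an $\varepsilon$-optimal policy of radius $O(\log(1/\varepsilon))$ from one trajectory.

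## 1 Introduction

In networked multi-agent reinforcement learning (MARL), the next state of each agent depends on its own action and on the states of its neighbors. An optimal action may nevertheless depend on the state of the whole network, which is too large to communicate or tabulate. Scalable methods therefore use $\kappa$-hop policies, in which each agent reads only the states within distance $\kappa$.

Zhang et al. (2023) bounded the cost of this restriction. Let rewards lie in $[0,\bar r]$, let $A_{\max}$ be the largest number of local actions, and let $C_{ij}$ be the total-variation influence of agent $j$ on the transition of agent $i$. They assume

$$
\gamma<0.8,\qquad \tau\ge 6e\,\bar rA_{\max}^2\frac{4-3\gamma}{4-5\gamma},\qquad \max_i\sum_jC_{ij}<\frac12. \tag{1}
$$

Their Theorem 1 gives a $\kappa$-hop policy within $O((\kappa+1)^{-\mu})$ of the centralized optimum, where $\mu$ depends on the slack in (1). Their Theorem 2 shows that, for somewhat larger $\tau$, Localized Policy Iteration (LPI) learns a policy with an error of the same order. They leave the following problem open.

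> *Does the gap decay exponentially in $\kappa$?*

They also expect the last two conditions in (1) to be difficult to dispense with. Indeed, without them the policy improvement step can have several maximizers, and an arbitrarily weak signal from far away can switch the optimal action. This raises a second question.

> *Are localized policies still near-optimal when interactions are strong and regularization is weak?*

We answer both questions affirmatively, in the same model.

### 1.1 Contributions

- **Exponential near-optimality without structural conditions.** For every $\gamma\in(0,1)$ and $\tau>0$, the gap decays exponentially in $\kappa$, uniformly over all graphs, kernels and local spaces (Theorem 1).
- **The optimal dependence on regularization.** For fixed $\gamma$, the worst-case rate is $\Theta(\min\{1,\tau/\bar r\})$ (Theorem 2 and Corollary 3). At $\tau=0$ exponential decay fails, so the one remaining hypothesis is necessary.
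- **Learning with a logarithmic radius.** Windowed Policy Iteration attains the same exponential error with $\kappa$-hop communication (Theorem 5). Its sample complexity involves the visitation probabilities of one-hop configurations only (Corollary 6).

The main idea is to prove decay only where little reward is at stake. The total reward is bounded, so only $O(1/\tau)$ disjoint regions carry enough of it to overcome the entropy term. We surround these regions by *light corridors*, and show that dynamic programming transmits exponentially little interaction across such a corridor, whatever happens on either side. The agents inside a corridor all solve the same local problem, which keeps their choices consistent.

### 1.2 Related Literature

Exponential decay of the $Q$-function of a *given local policy* underlies the actor-critic methods of Qu et al. (2020, 2022) and Lin et al. (2021). Chakraborty et al. (2026) give a policy-dependent spectral condition for such decay. Among recent convergence results, D. Wang et al. (2026) prove approximate stationarity in continuous spaces, and W. Wang et al. (2026) compare with the best localized policy under gradient domination. Zhang et al. (2026) reach the best local policy for an average-reward objective under strong regularization. These guarantees are internal to a localized class. For the comparison with centralized policies in the present model, the best bound we know of is that of Zhang et al. (2023).

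In linear-quadratic control, Shin et al. (2022) prove an exponential gap under stabilizability, detectability and subexponential graph growth. Sperl et al. (2025) derive separable approximations of value functions from a decaying-sensitivity property. For static problems, local optimization has been obtained from correlation decay (Gamarnik et al., 2014) and from graph partitions (Jung and Shah, 2006). Hutchcroft et al. (2026) show that efficient local coordination, without regularization, requires an amenable graph.

We borrow several ideas. The plan of showing that a decay class is preserved by dynamic programming, and the use of default states, come from Zhang et al. (2023). Lemma 9 is a block comparison argument in the manner of Dobrushin (1970). Lemma 8 is related to the KL-based analysis of potential games by Cen et al. (2022). We also use ball growing (Awerbuch, 1985), coloring of dependency graphs (Janson, 2004), and factor-by-factor model estimation (Kearns and Koller, 1999).

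## 2 Model & Preliminaries

### 2.1 Multi-Agent Markov Decision Process

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of an undirected graph. Let $\mathcal N_i^\kappa$ be the ball of radius $\kappa$ around $i$, let $\mathcal N_i=\mathcal N_i^1$, and let $f(\kappa)=\max_i|\mathcal N_i^\kappa|$. For $Z\subseteq\mathcal N$, write $Z^{+t}$ for the set of agents within distance $t$ of $Z$.

Agent $i$ has finite state and action spaces $\mathcal S_i,\mathcal A_i$ and a reward $r_i(s_i,a_i)\in[0,\bar r]$. The transition kernel is

$$
P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{\mathcal N_i},a_i).
$$

A policy has the form $\zeta(a\mid s)=\prod_i\zeta_i(a_i\mid s)$. It is a *$\kappa$-hop policy* if each $\zeta_i$ depends on $s$ only through $s_{\mathcal N_i^\kappa}$. For an arbitrary initial distribution, the objective is

$$
J(\zeta)=\mathbb E\sum_{t\ge0}\gamma^t\Big[\frac1n\sum_ir_i(s_i(t),a_i(t))-\tau\log\zeta(a(t)\mid s(t))\Big],
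$$

and $\zeta^*$ is a policy that is optimal from every initial state. This is the model of Zhang et al. (2023). Throughout,

$$
R=\frac{\bar r}{1-\gamma},\qquad \lambda=e^{-(1-\gamma)/4},\qquad h=1+\frac{450\,\bar r}{\tau(1-\gamma)^3}.
$$

### 2.2 Value Function and $Q$-Function

The letter $\pi$ denotes a product distribution on the actions of a set of agents, and every maximum over $\pi$ is over product distributions. Put $K(\pi)=\sum_i\mathrm{KL}(\pi_i\,\|\,\mathrm{unif})$. Replacing the entropy by $-K$ shifts all values by the same constant, and we do so from now on.

We will need weighted rewards $r^w=\sum_iw_ir_i$, where $w_i\ge0$ and $\sum_iw_i\le1$. Write $w(Z)=\sum_{i\in Z}w_i$. Let $V_w^\zeta$ be the value of $\zeta$ for the stage payoff $r^w-\tau K$. The Bellman operator is a monotone $\gamma$-contraction, so the iterates

$$
V_0=0,\qquad Q_k=r^w+\gamma PV_k,\qquad V_{k+1}(s)=\max_\pi\{\mathbb E_\pi Q_k(s,\cdot)-\tau K(\pi)\} \tag{2}
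$$

converge to the optimal functions $V_w^*$ and $Q_w^*$. Both take values in $[0,w(\mathcal N)R]$, because the uniform policy has $K=0$. Set

$$
F_s(\pi)=\mathbb E_\pi Q_w^*(s,\cdot)-\tau K(\pi).
$$

Iterating the Bellman equation of a policy $\zeta$ gives

$$
F_s(\zeta(\cdot\mid s))\ge V_w^*(s)-\Lambda\ \text{ for all }s\quad\Longrightarrow\quad V_w^*-V_w^\zeta\le\frac{\Lambda}{1-\gamma}. \tag{3}
$$

### 2.3 Spatial Decay Properties

A *configuration* assigns a state, or a state-action pair, to each agent. Let $\operatorname{osc}_Z(g)$ be the largest change of $g$ when only the coordinates in $Z$ change, and let $\operatorname{osc}(g)=\max g-\min g$. For independent blocks $Z_l$, replacing one block at a time gives

$$
|\mathbb E_{\otimes\mu_l}\,g-\mathbb E_{\otimes\mu'_l}\,g|\le\sum_l\mathrm{TV}(\mu_l,\mu_l')\operatorname{osc}_{Z_l}(g). \tag{4}
$$

The discounted reward within reach of a set $Z$ is

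$$
W(Z)=\bar r\sum_{t\ge0}\gamma^tw(Z^{+t})=\bar r\,w(Z)+\gamma W(Z^{+1}).
$$

**Definition 1 (Corridor).** A *corridor* $(\varphi,L)$ consists of an integer $L\ge1$ and a map $\varphi:\mathcal N\to\mathbb Z\cup\{+\infty\}$ with $\varphi(j)\le\varphi(i)+1$ for all adjacent $i,j$. Its *core* is $\{\varphi\le0\}$ and its *window* is $\{\varphi<L\}$. It is *light* if

$$
W(\{0\le\varphi\le L\})\le\frac{\tau(1-\gamma)^2}{150}.
$$

**Definition 2 (Interaction profile).** Fix a corridor and integers $0\le p<q\le L$. Split a configuration as $(x,v,y)$ over $\{\varphi\le p\}$, $\{p<\varphi<q\}$ and $\{\varphi\ge q\}$. Define

$$
I_{pq}(g)=\max|g(x,v,y)+g(x',v,y')-g(x,v,y')-g(x',v,y)|.
$$

The *profile* of $g$ is $\iota_g(d)=\tau^{-1}\max_{q-p=d}I_{pq}(g)$ for $1\le d\le L$, and $\iota_g(d)=0$ for $d>L$. For a nonnegative sequence $\iota$, put $\|\iota\|=\sum_{d\ge1}\iota(d)\lambda^{-d}$.

These quantities change whole sets of agents at once. This is why no degree or growth bound will be needed.

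## 3 Algorithm Design

### 3.1 Performance Gap between Localized and Centralized Policies

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\tau>0$. For every networked MDP and every integer $\kappa\ge0$, there is a $\kappa$-hop policy $\hat\zeta$, independent of the initial distribution, such that*

$$
J(\zeta^*)-J(\hat\zeta)\le\frac{10\,\tau h^2}{1-\gamma}\exp\Big(-\frac{(1-\gamma)\kappa}{108\,h}\Big).
$$

*If $f(\kappa)\le2n/h$, then $108h$ can be replaced by $60$.*

For fixed $\gamma,\tau,\bar r$, let $\mathrm{Gap}(\kappa)$ be the supremum, over all networked MDPs and initial distributions, of the optimality gap of the best $\kappa$-hop policy.

**Theorem 2.** *(a) If $\tau\ge0$ and $H$ is a positive integer with $32\tau H\le\gamma^2R$, then*

$$
\mathrm{Gap}(\kappa)\ge\frac{\gamma^2R}{128H}\,\gamma^{\kappa/H}.
$$

*(b) For every $\tau>0$, $\ \mathrm{Gap}(\kappa)\ge\tau\log\cosh\big(\gamma^{\kappa+2}R/(8\tau)\big)$.*

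The proof is in Appendix D. Take $H=\lfloor\gamma^2R/(32\tau)\rfloor$ when this is positive, and use part (b) otherwise. Together with Theorem 1, this gives the following.

**Corollary 3.** *For every $\tau>0$,*

$$
\frac{1-\gamma}{108h}\le\liminf_{\kappa\to\infty}\frac{-\log\mathrm{Gap}(\kappa)}{\kappa}\le\limsup_{\kappa\to\infty}\frac{-\log\mathrm{Gap}(\kappa)}{\kappa}\le\min\Big\{2,\frac{64\tau}{\gamma^2R}\Big\}\log\frac1\gamma.
$$

*For fixed $\gamma$, both ends are $\Theta(\min\{1,\tau/\bar r\})$.*

At $\tau=0$, the choice $H=\kappa$ gives $\mathrm{Gap}(\kappa)=\Omega(1/\kappa)$. Hence the worst-case gap decays exponentially exactly when $\tau>0$.

The normalization of $J$ matters. As in Zhang et al. (2023), rewards are averaged over agents while entropies are summed. If $\tau$ shrinks with $n$, then $h$ grows, and Theorem 2 shows that the rate must deteriorate on some graphs. The last sentence of Theorem 1 avoids this loss when neighborhoods are small. Its condition holds whenever $\tau\ge450\bar rf(\kappa)/(n(1-\gamma)^3)$.

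The constants are not optimized. Under (1), the earlier polynomial bound can be numerically smaller for moderate $\kappa$.

### 3.2 Algorithm Design: Windowed Policy Iteration

Call an integer $D\ge1$ *admissible* for $\kappa$ if $\gamma^D\le1/h$ and one of the following holds:

$$
\text{(A)}\ \ 18hD\le\kappa,\qquad\qquad\text{(B)}\ \ 10D\le\kappa\ \text{ and }\ f(\kappa)\le2n/h.
$$

Given such a $D$, define

$$
\theta=\lambda^{2D/3}=e^{-(1-\gamma)D/6},\qquad\eta=\frac{\tau\theta^2}{2R},\qquad w_i=\frac1n\mathbf 1\{|\mathcal N_i^D|>\eta n\}. \tag{5}
$$

These weights discard the rewards of agents with very small neighborhoods. Lemma 12 will show that little is lost by doing so. The next lemma, proved in Appendix C, groups the agents.

**Lemma 4.** *Let $D$ be admissible and let $w$ be as in (5). There are disjoint nonempty sets of agents, called cells, each with a light corridor $(\varphi_C,L_C)$, where $L_C>D$, and with window $\Omega_C$, such that:*

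1. *Each cell $C$ contains its core and is contained in $\{\varphi_C\le L_C-D\}$. Moreover, $\Omega_C\subseteq\mathcal N_i^\kappa$ for all $i\in C$.*
2. *At most $h$ cells, called heavy, have a nonempty core, and their windows are pairwise disjoint. There are at most $1/\eta$ other cells.*
3. *No window meets the core of another cell.*
4. *The set $Z_0$ of agents in no cell satisfies $W(Z_0)\le R\gamma^D$.*

The cells depend only on the graph and on $\gamma,\tau,\bar r,\kappa,D$. They are computed once, before learning.

Fix a default state for each agent. The *window MDP* on $\Omega$ has agents $\Omega$, reward $\sum_{i\in\Omega}w_ir_i$, and the same $\gamma$ and $\tau$. Its kernels are the $P_i$ with all states outside $\Omega$ held at their defaults. Let $Q_\Omega^*$ be its optimal $Q$-function. A window policy is *greedy* for $Q$ if at each $s_\Omega$ it maximizes $\mathbb E_\pi Q(s_\Omega,\cdot)-\tau K(\pi)$.

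**Algorithm 1: Windowed Policy Iteration**, with parameters $T,N_0,M$.

1. Run the uniform policy for $T$ steps. For each configuration $(s_{\mathcal N_i},a_i)$, agent $i$ records its reward. It sets $\hat P_i(\cdot\mid s_{\mathcal N_i},a_i)$ to the empirical law of its next state over the first $N_0$ visits, or arbitrarily if there are fewer visits.
2. For each cell $C$, start from the uniform window policy $\pi^0$. For $m=0,\dots,M-1$:
   - *Policy evaluation.* Compute the $Q$-function $\hat Q^m$ of $\pi^m$ in the estimated window MDP on $\Omega_C$.
   - *Policy improvement.* Let $\pi^{m+1}$ be greedy for $\hat Q^m$, breaking ties by a fixed rule.
3. Each $i\in C$ adopts $\hat\zeta_i(\cdot\mid s)=\pi_i^M(\cdot\mid s_{\Omega_C})$. Agents in $Z_0$ act uniformly.

**Computation and communication.** By Lemma 4, an agent needs data only from its $\kappa$-hop neighborhood, and its tables are indexed by configurations of at most $f(\kappa)$ agents. The improvement step can be nonconcave in the heavy windows. We assume that it is solved exactly and make no claim about its running time.

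## 4 Convergence Analysis

We use the same exploration assumption as Zhang et al. (2023).

**Assumption 1.** Some policy induces an irreducible and aperiodic chain on the global states.

The uniform policy then does so too, since it gives positive probability to every possible transition. Let $2\xi>0$ be the smallest stationary probability, under the uniform policy, of a one-hop configuration $(s_{\mathcal N_i},a_i)$. Let $t_0\ge1$ be a time at which the state-action chain is within $\xi$ of stationarity in total variation, from every start. Put $S_{\max}=\max_i|\mathcal S_i|$ and $n_{\rm loc}=\max_i|\mathcal S_{\mathcal N_i}||\mathcal A_i|$.

**Theorem 5.** *Let $\gamma\in(0,1)$ and $\tau>0$, let $D$ be admissible for $\kappa$, and let Assumption 1 hold. Given $\alpha,\delta\in(0,1)$ and $M\ge1$, take*

$$
N_0=\Big\lceil\frac{S_{\max}+4\log(2n\,n_{\rm loc}/\delta)}{\alpha^2}\Big\rceil,\qquad T\ge t_0\Big\lceil\frac{4N_0}{\xi}\Big\rceil+1.
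$$

*With probability at least $1-\delta$, Algorithm 1 returns a $\kappa$-hop policy satisfying*

$$
J(\zeta^*)-J(\hat\zeta)\le\frac1{1-\gamma}\Big(8\tau h^2e^{-(1-\gamma)D/6}+3\Delta+\frac{96\,hf(\kappa)\Delta^2}{\tau}\Big), \tag{6}
$$

*where $\Delta=R\big(\gamma^M+f(\kappa)\alpha/(1-\gamma)\big)$.*

**Sample complexity.** Choose $D=\Theta(\log(1/\varepsilon))$, $\kappa=\lceil18hD\rceil$ and $\alpha=\Theta(\varepsilon f(\kappa)^{-3/2})$ in (6). This gives the following.

**Corollary 6.** *Fix $\gamma,\tau,\bar r$ and let Assumption 1 hold. For $\varepsilon\le1/2$, Algorithm 1 finds an $\varepsilon$-optimal policy with probability at least $1-\delta$ using $\kappa=O(\log(1/\varepsilon))$, $M=O(\log(f(\kappa)/\varepsilon))$ and*

$$
T=O\Big(\frac{t_0\,f(\kappa)^3\,\big(S_{\max}+\log(n\,n_{\rm loc}/\delta)\big)}{\xi\,\varepsilon^2}\Big).
$$

For comparison, the guarantee for LPI uses radius $\kappa=\Theta(\varepsilon^{-1/\mu})$. Its sample bound contains the inverse square of the smallest probability of a $\beta$-hop configuration, where $\beta=\Theta(\kappa f(\kappa)^{1/\mu})$. When every agent has at least two actions, that factor is at least $4^{f(\beta)}$.

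## 5 Convergence Proof for Windowed Policy Iteration

### 5.1 Key Idea: Closure of Decay across a Light Corridor

The results of this subsection hold for arbitrary weights $w$. The three lemmas are proved in Appendix B. The first gives bounds that need no condition on the kernels.

**Lemma 7.** *The iterates (2), and their limit, satisfy $\operatorname{osc}_Z(Q_k)\le W(Z)$ for every $Z\subseteq\mathcal N$. For every corridor they also satisfy $I_{pq}(Q_k)\le2W(\{\varphi=p\})$.*

The second shows that entropy dominates a payoff of small oscillation, however many agents take part.

**Lemma 8.** *Let $g$ be a function of the actions of a set of agents, and let $\pi^*$ maximize $\Phi_g(\pi)=\mathbb E_\pi g-\tau K(\pi)$.*

*(a) For every product distribution $\pi$,*

$$
(\tau-\operatorname{osc}g)\,\mathrm{KL}(\pi\|\pi^*)\le\Phi_g(\pi^*)-\Phi_g(\pi)\le(\tau+\operatorname{osc}g)\,\mathrm{KL}(\pi\|\pi^*).
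$$

*(b) If $\operatorname{osc}g\le\tau/2$, $\operatorname{osc}(g-g')\le\tau b$, and $\pi'$ maximizes $\Phi_{g'}$, then $\mathrm{TV}(\pi',\pi^*)\le b$ and $\mathrm{KL}(\pi'\|\pi^*)\le2b^2$.*

The third bounds what one maximization transmits from one side of a corridor to the other.

**Lemma 9.** *Fix a corridor. Let $Q$ be a function of state-action configurations with $\operatorname{osc}_{\{0<\varphi<L\}}(Q)\le\tau/2$, whose profile $\iota$ satisfies $\sum_d\iota(d)\le1/2$. Define*

$$
u(d)=\iota(d)+\sum_{j=1}^{d-1}\iota(j)\,u(d-j). \tag{7}
$$

*Fix $0\le p<q\le L$ and the states of $Y=\{p<\varphi<q\}$. For distributions $\mu$ and $\nu$ on the state-action configurations of $\{\varphi\le p\}$ and $\{\varphi\ge q\}$, respectively, put*

$$
G(\mu,\nu)=\max_{\pi_Y}\{\mathbb E_{\mu\otimes\pi_Y\otimes\nu}\,Q-\tau K(\pi_Y)\}.
$$

*(a) Let $\pi$ attain $G(\mu,\nu)$. Let $\pi'$ maximize the objective of $G(\mu,\nu')$ plus $\mathbb E_{\pi_Y}\psi$, where $\psi$ is a function of $a_Y$ with $|\psi|\le\epsilon$. For $p<m<q$, put $X=\{p<\varphi\le m\}$ and $b_m=u(q-m)+4\epsilon/\tau$. Then*

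$$
\mathrm{TV}(\pi_X',\pi_X)\le b_m,\qquad\mathrm{KL}(\pi_X'\|\pi_X)\le2b_m^2.
$$

*(b) For all $\mu,\mu',\nu,\nu'$,*

$$
|G(\mu,\nu)+G(\mu',\nu')-G(\mu,\nu')-G(\mu',\nu)|\le\tau u(q-p).
$$

Maximization thus enlarges a profile from $\iota$ to $u$. A transition then shifts it by two and multiplies it by $\gamma$. In a light corridor, the discount absorbs the enlargement.

**Theorem 10.** *For a light corridor, $\|\iota_{Q_k}\|\le1-\lambda$ for every $k$. The limit $Q_w^*$ satisfies the hypotheses of Lemma 9, with $u(d)\le\lambda^d$ for all $d$.*

The proof is in Appendix A.

### 5.2 Proof of Theorem 1: Near-Optimality of $\kappa$-Hop Policies

We prove a statement that also allows errors in the window solutions.

**Proposition 11.** *Let $D$ be admissible and $\Delta\ge0$. For each cell $C$, let $\pi^C$ be greedy for a function $\hat Q_C$ with $\|\hat Q_C-Q_{\Omega_C}^*\|_\infty\le w(\Omega_C)\Delta$. Let each $i\in C$ follow $\pi_i^C$, and let the agents in $Z_0$ act uniformly. The resulting policy $\hat\zeta$ is a $\kappa$-hop policy and satisfies (6).*

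The following lemma, proved in Appendix C, takes us from the weights (5) back to the original reward.

**Lemma 12.** *If $V_w^*-V_w^\zeta\le\Gamma$ at every state, then $J(\zeta^*)-J(\zeta)\le\frac32\Gamma+4R\theta$.*

*Proof of Proposition 11.* The policy is $\kappa$-hop by Lemma 4(1). Put $\epsilon_C=w(\Omega_C)\Delta$. Heavy windows are disjoint. Also, an agent $j$ lies in at most $f(\kappa)$ windows, because the corresponding cells are disjoint nonempty subsets of $\mathcal N_j^\kappa$. Therefore

$$
\sum_{C\text{ heavy}}\epsilon_C\le\Delta,\qquad\sum_C\epsilon_C^2\le f(\kappa)\Delta^2. \tag{8}
$$

**Step 1: Windows as boundary conditions.** Give each agent an extra absorbing state $\bot$ with zero reward. It cannot be reached from other states, and neighbors read it as the default state. The enlarged system is a networked MDP on the same graph, so Lemma 7 and Theorem 10 apply to it. By induction in (2), its optimal $Q$-function agrees with the original one on the original states, and

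$$
Q_w^*((s_\Omega,\bot),a)=Q_\Omega^*(s_\Omega,a_\Omega).
$$

Fix an original state $s$, and write $\pi^C$ for $\pi^C(\cdot\mid s_{\Omega_C})$. For each cell we apply Lemma 9 to $Q_w^*$ with $p=0$, $q=L_C$ and states $s_Y$. Let $\nu^\bot$ be the boundary condition in which all agents outside the window are in state $\bot$ and act uniformly.

**Step 2: The cores.** Let $C$ be heavy, with core $A$, and let $\pi$ be any product distribution on all the actions. Let $\nu$ be the boundary condition given by $s$ and $\pi$ outside $\Omega_C$. For a product distribution $\sigma$ on the actions of $A$, write

$$
\tilde G(\sigma,\cdot)=G(\delta_{s_A}\otimes\sigma,\cdot)-\tau K(\sigma).
$$

Since $\pi^C$ is greedy for $\hat Q_C$, it is within $2\epsilon_C$ of the maximum for $Q^*_{\Omega_C}$. Hence

$$
\tilde G(\pi_A^C,\nu^\bot)\ge\tilde G(\pi_A,\nu^\bot)-2\epsilon_C.
$$

Lemma 9(b), Theorem 10 and $L_C>D$ then give

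$$
\tilde G(\pi_A^C,\nu)\ge\tilde G(\pi_A,\nu)-2\epsilon_C-\tau\lambda^D.
$$

So we can change $\pi$ inside $\Omega_C$ to make it equal $\pi^C$ on the core, while lowering $F_s$ by at most $2\epsilon_C+\tau\lambda^D$.

Start from a maximizer of $F_s$ and do this for each heavy cell. Their windows are disjoint, so earlier cores are not disturbed. Now let $\pi^\circ$ maximize $F_s$ subject to agreeing with $\pi^C$ on the core of every heavy cell $C$. We have shown that

$$
F_s(\pi^\circ)\ge V_w^*(s)-h\tau\lambda^D-2\Delta. \tag{9}
$$

**Step 3: The remaining agents.** Let $C$ be any cell, with possibly empty core $A$, and let $Y=\Omega_C\setminus A$. By Lemma 4(3), no agent of $Y$ is constrained in the definition of $\pi^\circ$. Thus $\pi_Y^\circ$ attains $G(\mu,\nu)$, where $\mu=\delta_{s_A}\otimes\pi_A^C$ and $\nu$ is given by $s$ and $\pi^\circ$ outside the window.

On the other hand, $\pi_Y^C$ maximizes the objective of $G(\mu,\nu^\bot)$ perturbed by $\psi=\mathbb E_{\pi^C_A}[\hat Q_C-Q^*_{\Omega_C}]$, and $|\psi|\le\epsilon_C$. Lemma 9(a) with $m=L_C-D$ yields

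$$
\sum_{i\in C}\mathrm{KL}(\pi_i^C\|\pi_i^\circ)\le2\Big(\lambda^D+\frac{4\epsilon_C}\tau\Big)^2\le4\lambda^{2D}+\frac{64\epsilon_C^2}{\tau^2}. \tag{10}
$$

Replace $\pi^\circ$ by $\pi^C$ on every cell at once. Apply Lemma 8(a) to the agents outside all cores, using $\operatorname{osc}Q_w^*\le R$. It shows that $F_s$ drops by at most $\tau+R$ times the sum of (10) over the cells.

Finally, make the agents of $Z_0$ uniform. This does not increase $K$, and it costs at most $W(Z_0)\le R\gamma^D$ by Lemmas 7 and 4(4). The resulting distribution is $\hat\zeta(\cdot\mid s)$.

**Step 4: Collecting the errors.** By (8)–(10) and Lemma 4(2), the premise of (3) holds with

$$
\Lambda=R\gamma^D+h\tau\lambda^D+2\Delta+(\tau+R)\Big[4\lambda^{2D}\Big(h+\frac1\eta\Big)+\frac{64f(\kappa)\Delta^2}{\tau^2}\Big].
$$

We have $\tau+R\le\tau h$, $\ R\le\tau h/450$, $\ \gamma^D\le\lambda^D\le\theta$, and $\lambda^{2D}/\eta=2R\theta/\tau\le h\theta/225$. It follows that

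$$
\Lambda\le5.1\,\tau h^2\theta+2\Delta+\frac{64hf(\kappa)\Delta^2}\tau.
$$

Lemma 12 with $\Gamma=\Lambda/(1-\gamma)$ gives (6). ∎

*Proof of Theorem 1.* Take $D=\lfloor\kappa/(18h)\rfloor$, or $D=\lfloor\kappa/10\rfloor$ for the second claim, and let $\theta=e^{-(1-\gamma)D/6}$.

If $\gamma^D\le1/h$, then $D\ge1$ and $D$ is admissible. Proposition 11 with $\Delta=0$ gives a gap of at most $8\tau h^2\theta/(1-\gamma)$. Otherwise $\theta\ge\gamma^D>1/h$, and the uniform policy has gap at most $R\le\tau h^2\theta$.

In both cases, removing the floor costs a factor of at most $e^{1/6}$, and $8e^{1/6}<10$. ∎

### 5.3 Proof of Theorem 5: Convergence of Windowed Policy Iteration

Fix a configuration $(s_{\mathcal N_i},a_i)$. At each of the times $t_0,2t_0,\dots$ it occurs with probability at least $\xi$, conditionally on the history $t_0$ steps earlier. Its number of visits therefore dominates a binomial variable of mean at least $4N_0$. By the Chernoff bound, it is below $N_0$ with probability at most $e^{-N_0/2}$.

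Continue the trajectory indefinitely. By the strong Markov property, the next states of agent $i$ at successive visits are independent with law $P_i(\cdot\mid s_{\mathcal N_i},a_i)$. Apply Hoeffding's inequality to each subset of $\mathcal S_i$. The first $N_0$ samples have total-variation error above $\alpha$ with probability at most $2^{S_{\max}}e^{-2N_0\alpha^2}$.

Both failure probabilities are at most $\delta/(2n\,n_{\rm loc})$. So with probability at least $1-\delta$, every reward has been observed and every local kernel is estimated within $\alpha$.

On this event fix a window $\Omega$, and let $\hat Q^*$ be the optimal $Q$-function of the estimated window MDP. The joint kernel has error at most $|\Omega|\alpha\le f(\kappa)\alpha$, and optimal values lie in $[0,w(\Omega)R]$. The contraction property gives

$$
\|\hat Q^*-Q_\Omega^*\|_\infty\le\frac{f(\kappa)\,\alpha\,w(\Omega)R}{1-\gamma}.
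$$

In the estimated MDP, the value of $\pi^{m+1}$ is at least the Bellman update of the value of $\pi^m$. The value of $\pi^0$ is nonnegative, so

$$
\|\hat Q^{M-1}-\hat Q^*\|_\infty\le\gamma^Mw(\Omega)R.
$$

Since $\pi^M$ is greedy for $\hat Q^{M-1}$, Proposition 11 applies with the stated $\Delta$. ∎

## 6 Conclusion and Future Work

Any positive entropy weight makes $\kappa$-hop policies exponentially near-optimal in this model, and the worst-case rate is of order $\min\{1,\tau/\bar r\}$ for a fixed discount factor. Two questions remain. For small $\tau$ and $\gamma$ near one, the two sides of Corollary 3 differ by a factor of order $(1-\gamma)^{-2}$. Also, our learning guarantee concerns a model-based algorithm with an exact improvement step, and it would be useful to have a model-free method with cheaper updates.

## Appendix A. Proof of Theorem 10: Closure under Value Iteration

Write $\iota_k=\iota_{Q_k}$, and let $u_k$ be given by (7). We prove $\|\iota_k\|\le1-\lambda$ by induction. The function $Q_0=r^w$ is a sum of one-agent terms, so $\iota_0=0$.

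Suppose the bound holds for $k$. Lemma 7, lightness and $\lambda>1/2$ show that Lemma 9 applies to $Q_k$. The sequence $u_k$ is the sum of the convolution powers of $\iota_k$, so

$$
\|u_k\|\le\frac{\|\iota_k\|}{1-\|\iota_k\|}\le\frac{1-\lambda}\lambda\le1. \tag{11}
$$

**Maximization.** Fix $0\le p<q\le L$, and take maximizers in (2) at the states $(x,v,y)$ and $(x',v,y')$. Let $\mu,\nu$ and $\mu',\nu'$ be the state-action laws they induce on $\{\varphi\le p\}$ and $\{\varphi\ge q\}$. Let $c$ be $\tau$ times the total $K$-cost of these four pieces. Then

$$
\begin{aligned}
V_{k+1}(x,v,y)+V_{k+1}(x',v,y')&=G(\mu,\nu)+G(\mu',\nu')-c,\\
V_{k+1}(x,v,y')+V_{k+1}(x',v,y)&\ge G(\mu,\nu')+G(\mu',\nu)-c.
\end{aligned}
$$

Subtract and apply Lemma 9(b). Exchanging $y$ and $y'$ gives the opposite sign, so

$$
I_{pq}(V_{k+1})\le\tau u_k(q-p).
$$

This step uses neither uniqueness nor concavity on the two outer sets.

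**Transition.** Suppose $q-p\ge3$, and split a state-action configuration as $(x,v,y)$. The law of the next states on $\{\varphi\le p+1\}$ does not depend on $y$. The law on $\{\varphi\ge q-1\}$ does not depend on $x$. The law in between depends on neither, and the three parts are independent.

Sample the left part once from $x$ and once from $x'$, the right part once from $y$ and once from $y'$, and the middle part once. This writes a mixed difference of $PV_{k+1}$ as an average of mixed differences of $V_{k+1}$. The reward has no mixed differences, so

$$
I_{pq}(Q_{k+1})\le\gamma I_{p+1,q-1}(V_{k+1}).
$$

Thus $\iota_{k+1}(d)\le\gamma u_k(d-2)$ for $d\ge3$. For $d\le2$, Lemma 7 and lightness give $\iota_{k+1}(d)\le(1-\gamma)^2/75$.

**Closing the induction.** We have $\lambda^{-1}+\lambda^{-2}<3$, $\ \gamma\le\lambda^4$ and $1-\lambda\ge(1-\gamma)/5$. By (11),

$$
\|\iota_{k+1}\|\le\frac{(1-\gamma)^2}{25}+\frac{\gamma}{\lambda^2}\cdot\frac{1-\lambda}\lambda\le(1-\lambda)^2+\lambda(1-\lambda)=1-\lambda.
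$$

The bound passes to the limit $Q_w^*$. The calculation (11) then gives $u(d)\le\lambda^d$. ∎

## Appendix B. Proofs of the Lemmas in Section 5.1

### B.1 Proof of Lemma 7

A *cut* is a partition $(A,Z,B)$ of the agents with no edge between $A$ and $B$. A pair of configurations $(y,y')$ is a *splice* of $(z,z')$ along the cut if $(y_i,y_i')=(z_i,z_i')$ on $A$ and $(y_i,y_i')=(z_i',z_i)$ on $B$. The coordinates in $Z$ are arbitrary. We claim that $g=V_k$ and $g=Q_k$ satisfy

$$
g(z)+g(z')\le g(y)+g(y')+2W(Z) \tag{12}
$$

for every cut and every splice. This is clear for $V_0$.

*From $V_k$ to $Q_k$.* Draw next states $\sigma\sim P(\cdot\mid z)$ and $\sigma'\sim P(\cdot\mid z')$ independently. Define $\chi$ to equal $\sigma$ on $A\setminus Z^{+1}$ and $\sigma'$ on $B\setminus Z^{+1}$, and draw its coordinates in $Z^{+1}$ afresh from $P(\cdot\mid y)$.

An agent in $A\setminus Z^{+1}$ has its whole neighborhood in $A$, and likewise for $B$. Hence $\chi\sim P(\cdot\mid y)$. Define $\chi'\sim P(\cdot\mid y')$ symmetrically.

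The pair $(\chi,\chi')$ is a splice of $(\sigma,\sigma')$ along $(A\setminus Z^{+1},Z^{+1},B\setminus Z^{+1})$. The immediate rewards outside $Z$ cancel. So (12) holds for $Q_k$ with error $2\bar rw(Z)+2\gamma W(Z^{+1})=2W(Z)$.

*From $Q_k$ to $V_{k+1}$.* Take maximizers $\pi,\pi'$ at the states $z,z'$. Exchange their factors on $B$, make both uniform on $Z$, and use the results at $y,y'$. The total $K$-cost does not increase. Draw $a\sim\pi$ and $a'\sim\pi'$ independently, exchange them on $B$, and resample them uniformly on $Z$. The resulting state-action pairs form a splice, so (12) for $Q_k$ implies (12) for $V_{k+1}$.

The oscillation bound is (12) with $B=\emptyset$, $z=z'$ and $y=y'$. The interaction bound is (12) for the cut $(\{\varphi<p\},\{\varphi=p\},\{\varphi>p\})$. ∎

### B.2 Proof of Lemma 8

(a) Each $\pi_i^*$ is a softmax response to the other factors, so it has full support. For $t\in[0,1)$ define

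$$
\pi_i^t=(1-t)\pi_i^*+t\pi_i,\qquad U_i=\frac{\pi_i(a_i)-\pi_i^*(a_i)}{\pi_i^t(a_i)}.
$$

Under $\pi^t$ the $U_i$ are independent and centered. Let $\mathcal I(t)=\sum_i\mathbb E_{\pi^t}U_i^2$. Direct differentiation gives

$$
\frac{d^2}{dt^2}K(\pi^t)=\frac{d^2}{dt^2}\mathrm{KL}(\pi^t\|\pi^*)=\mathcal I(t),\qquad\frac{d^2}{dt^2}\mathbb E_{\pi^t}g=\mathbb E_{\pi^t}\Big[g\sum_{i\ne j}U_iU_j\Big].
$$

The sum has mean zero and second moment $2\sum_{i\ne j}\mathbb EU_i^2\,\mathbb EU_j^2\le2\mathcal I(t)^2$. Center $g$ at the midpoint of its range and apply Cauchy–Schwarz. The last derivative is then at most $\operatorname{osc}(g)\,\mathcal I(t)$ in absolute value.

Consequently, the second derivative of $\Phi_g(\pi^*)-\Phi_g(\pi^t)$ lies between $(\tau-\operatorname{osc}g)\mathcal I(t)$ and $(\tau+\operatorname{osc}g)\mathcal I(t)$. Both this function and $\mathrm{KL}(\pi^t\|\pi^*)$ vanish at $t=0$, together with their first derivatives. Integrate twice and let $t\to1$.

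(b) Write $\mathrm{TV}$ for $\mathrm{TV}(\pi',\pi^*)$. Pinsker's inequality, part (a) and the optimality of $\pi'$ give

$$
\tau\,\mathrm{TV}^2\le\frac\tau2\mathrm{KL}(\pi'\|\pi^*)\le\Phi_g(\pi^*)-\Phi_g(\pi')\le(\mathbb E_{\pi^*}-\mathbb E_{\pi'})(g-g')\le\tau b\,\mathrm{TV}.
$$

Both claims follow. ∎

### B.3 Proof of Lemma 9

(a) We use downward induction on $m$, starting at $m=q-1$. Let $g(a_X)$ be the average of $Q$ under $\mu$, $\pi_{Y\setminus X}$ and $\nu$. Let $g'(a_X)$ be the average of $Q+\psi$ under $\mu$, $\pi'_{Y\setminus X}$ and $\nu'$. Then $\pi_X$ maximizes $\Phi_g$, $\ \pi'_X$ maximizes $\Phi_{g'}$, and $\operatorname{osc}g\le\tau/2$.

For two values $a_X,a_X'$, consider $Q(a_X,\cdot)-Q(a_X',\cdot)$. Its oscillation is at most $\tau\iota(l-m)$ over the layer $\{\varphi=l\}$ for $m<l<q$, and at most $\tau\iota(q-m)$ over $\{\varphi\ge q\}$. By induction, the marginals of $\pi$ and $\pi'$ on layer $l$ are within $b_l$ in total variation. So (4) gives

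$$
\operatorname{osc}(g-g')\le2\epsilon+\tau\iota(q-m)+\tau\sum_{m<l<q}\iota(l-m)\,b_l\le\tau u(q-m)+4\epsilon=\tau b_m.
$$

The second inequality uses (7) and $\sum_d\iota(d)\le1/2$. Lemma 8(b) completes the step.

(b) Put $\mu_t=(1-t)\mu+t\mu'$ and $g=\mathbb E_{\mu'}Q-\mathbb E_\mu Q$. The map $t\mapsto G(\mu_t,\nu)$ is a maximum of affine functions with bounded slopes, so it is Lipschitz. Wherever it is differentiable, its derivative is $\mathbb E_{\pi\otimes\nu}\,g$ for any maximizer $\pi$. The same holds for $\nu'$, with a maximizer $\pi'$.

The oscillation of $g$ is at most $\tau\iota(l-p)$ over layer $l$, and at most $\tau\iota(q-p)$ over $\{\varphi\ge q\}$. By (4) and part (a) with $\epsilon=0$, the two derivatives differ by at most

$$
\tau\iota(q-p)+\tau\sum_{p<l<q}\iota(l-p)\,u(q-l)=\tau u(q-p).
$$

Integrate over $t\in[0,1]$. ∎

## Appendix C. Proofs of Supporting Lemmas

### C.1 Proof of Lemma 4

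Put $E=9D$. We first find balls $B_j=\mathcal N_{x_j}^{k_j}$, with integer radii $k_j\ge0$, such that:

- (i) $\sum_j(k_j+E)\le Eh$;
- (ii) the sets $B_j^{+E}$ are pairwise disjoint;
- (iii) $w(B_j^{+E}\setminus B_j)\le1/h$ for every $j$;
- (iv) $w(\mathcal N_x^E\setminus\bigcup_jB_j)\le2/h$ for every agent $x$.

In case (B) take the empty family, since $w(\mathcal N_x^E)\le f(\kappa)/n\le2/h$. In case (A) choose a family that maximizes

$$
w\Big(\bigcup_jB_j\Big)-\frac1{Eh}\sum_j(k_j+E),
$$

with as few balls as possible. The empty family scores zero, so a maximizer exists and satisfies (i).

Suppose $B_j^{+E}$ meets $B_l^{+E}$ for some $l\ne j$. Then $\operatorname{dist}(x_j,x_l)\le k_j+k_l+2E$, so some vertex is within $k_l+E$ of $x_j$ and within $k_j+E$ of $x_l$. The ball of radius $k_j+k_l+E$ around this vertex contains both balls and carries the same total penalty. This contradicts minimality and proves (ii).

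Increasing one radius by $E$ costs $1/h$, which together with (ii) proves (iii). Adding a ball of radius $E$ costs $2/h$, which proves (iv).

**Heavy cells.** For each $j$ put

$$
\varphi=\operatorname{dist}(\cdot,x_j)-k_j-D,\qquad L=7D,\qquad C=\{\varphi\le6D\}.
$$

There are at most $h$ such cells by (i). Their windows lie in the disjoint sets $B_j^{+E}$. The distance from a point of the cell to a point of its window is at most $2k_j+15D\le2Eh\le\kappa$. The set $\{0\le\varphi\le L\}^{+(D-1)}$ lies in $B_j^{+E}\setminus B_j$, so its weight is at most $1/h$.

**Other cells.** Let $U$ be the set of agents outside the heavy cells that are within distance $D$ of the support of $w$. Choose a maximal subset of $U$ with pairwise distances greater than $4D$, and call its points centers. By (5), the balls of radius $2D$ around the centers each contain more than $\eta n$ agents. They are disjoint, so there are at most $1/\eta$ centers.

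Form cells by assigning each agent of $U$ to a nearest center, which is within distance $4D$. For a center $y$ put

$$
\varphi=\operatorname{dist}(\cdot,y)+1,\qquad L=6D.
$$

The core is empty, the cell lies in $\{\varphi\le5D\}$, and distances from the cell to its window are at most $10D\le\kappa$.

Since $\operatorname{dist}(y,x_j)>k_j+7D$ for all $j$, the window misses every core and $\mathcal N_y^{7D}$ misses every $B_j$. By (iv), the set $\{0\le\varphi\le L\}^{+(D-1)}\subseteq\mathcal N_y^{7D}$ has weight at most $2/h$.

**Lightness.** For either kind of cell, $Z=\{0\le\varphi\le L\}$ satisfies

$$
W(Z)\le R\big(w(Z^{+(D-1)})+\gamma^D\big)\le\frac{3R}h\le\frac{\tau(1-\gamma)^2}{150}.
$$

Finally, $w(Z_0^{+D})=0$, so $W(Z_0)\le R\gamma^D$. ∎

### C.2 Proof of Lemma 12

Fix the initial state. For a policy $\zeta'$, let $S^{\zeta'}$ be the expected discounted sum of the discarded rewards $\frac1n\sum_{i:w_i=0}r_i$, and let

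$$
\mathcal K^{\zeta'}=\mathbb E\sum_t\gamma^tK(\zeta'(\cdot\mid s(t))).
$$

By the chain rule, the law of the trajectory through time $t$ has divergence at most $\gamma^{-t}\mathcal K^{\zeta'}$ from its law under the uniform policy.

Each discarded agent has $|\mathcal N_i^D|\le\eta n$. Greedy coloring therefore divides these agents into at most $\eta n$ classes, with pairwise distances greater than $D$ inside each class. Under the uniform policy, $(s_i(t),a_i(t))$ is a function of the private randomness of the agents in $\mathcal N_i^t$. For $t\le D/2$, these pairs are thus jointly independent within each class.

Let $d_i(t)$ be the divergence of the law of $(s_i(t),a_i(t))$ under $\zeta'$ from its law under the uniform policy. Divergence from a product measure is at least the sum of the marginal divergences. Summing over the classes gives

$$
\sum_{i:w_i=0}d_i(t)\le\eta n\,\gamma^{-t}\mathcal K^{\zeta'}\qquad(t\le D/2).
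$$

By Pinsker's inequality and Cauchy–Schwarz, the expected discarded rewards at such a time differ by at most $\bar r\sqrt{\eta\gamma^{-t}\mathcal K^{\zeta'}/2}$. The later times contribute at most $R\gamma^{D/2}\le R\theta$ in total. Since $\sum_t\gamma^{t/2}\le2/(1-\gamma)$,

$$
|S^{\zeta'}-S^{\rm unif}|\le R\sqrt{2\eta\mathcal K^{\zeta'}}+R\theta=R\theta\Big(\sqrt{\tau\mathcal K^{\zeta'}/R}+1\Big).
$$

The optimal value is nonnegative, so $\tau\mathcal K^{\zeta^*}\le R$. Also $V_w^\zeta\ge-\Gamma$, so $\tau\mathcal K^\zeta\le R+\Gamma$. The original value of any policy is $V_w+S$. The gap at our initial state is therefore at most

$$
\Gamma+2R\theta+R\theta\big(\sqrt{1+\Gamma/R}+1\big)\le\tfrac32\Gamma+4R\theta.
$$

Average over the initial state. ∎

## Appendix D. Proof of Theorem 2: The Lower Bound

**The network.** Let $\ell=\lfloor\kappa/H\rfloor+1$. All agents have states $\{-1,0,1\}$ and actions $\{-1,1\}$, and transitions are deterministic.

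- The *anchor* $v_0$ starts in a uniformly random state $\sigma\in\{-1,1\}$ and keeps it. All other agents start in state $0$.
- For $1\le j\le H$ there are two *deciders* $v_j,v_j'$. A decider in state $0$ moves to the state equal to its action, and then stays there.
- A path of $\ell$ edges joins $v_{j-1}$ to $v_j$. Each interior vertex copies the state of its predecessor.
- For each $j$ there are $\ell+2$ *collectors* adjacent to $v_j$ and $v_j'$. Another $\ell+2$ collectors are adjacent to $v_j$ and to its predecessor on the path. The next state of a collector is the product of the states of its two neighbors.

A collector $i$ earns $\bar r(1+s_i)/2$, and all other rewards are zero. We have $n\le4H(\ell+2)$ and $\operatorname{dist}(v_0,v_H)=H\ell>\kappa$.

**Reduction to one step.** Given $\sigma$, let $x_j,y_j$ be the mean actions of $v_j,v_j'$ at time zero, and put $x_0=\sigma$. Let $k(x)\in[0,\log2]$ be the divergence from uniform of a random sign with mean $x$. Up to a constant, the value of any policy is at most

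$$
\Phi_\sigma(x,y)=\sum_{j=1}^H\big[b\,x_jy_j+c_j\,x_{j-1}x_j-\tau k(x_j)-\tau k(y_j)\big].
$$

Collectors of the first kind hold their product from time $2$, and those of the second kind from time $\ell+1$ at the latest. Hence

$$
b=\frac{\ell+2}{n}\cdot\frac{\gamma^2R}2\ge\frac{\gamma^2R}{8H},\qquad c_j\ge b\,\gamma^{\ell-1}.
$$

The initial state never recurs. A centralized policy can therefore attain $\max\Phi_\sigma$ for both signs, by making all other actions uniform. Under a $\kappa$-hop policy, $x_H$ does not depend on $\sigma$.

**Proof of part (a).** The hypothesis gives $b\ge4\tau$. Fix a $\kappa$-hop policy and a sign with $\sigma x_H\le0$. Replace each $(x_j,y_j)$ by $(\sigma|x_j|,\sigma|y_j|)$. No term of $\Phi_\sigma$ decreases. There are two cases.

- Suppose all $|x_j|>1/2$. Then $x_0$ and $x_H$ had opposite signs, so some product $x_{j-1}x_j$ was below $-1/4$. The replacement gains at least $c_j/2$.
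- Suppose some $|x_j|\le1/2$. After the replacement, also set $x_j=y_j=\sigma$. The terms with coefficients $c$ do not decrease, and the gain is at least $b/2-2\tau\log2\ge b/8$.

In both cases the policy loses at least $b\gamma^{\ell-1}/8$ for this sign. The sign has probability $1/2$ and $\ell-1\le\kappa/H$, which proves (a).

**Proof of part (b).** Take $H=1$, and give zero reward to the collectors of the first kind. Then

$$
\Phi_\sigma=c_1\sigma x_1-\tau k(x_1)-\tau k(y_1),\qquad c_1\ge\frac{\gamma^{\kappa+2}R}8.
$$

Its maximum is $\tau\log\cosh(c_1/\tau)$ for each sign. If $x_1$ does not depend on $\sigma$, its average over the two signs is at most zero. ∎
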